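# User-Level Privacy via Sample Permutations: An Equivalence at Every Privacy Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Private statistical tests are usually designed as if each person supplied one sample. When a person supplies $m$ samples, all of them must be protected together. We characterize the cost of this stronger guarantee under pure differential privacy, up to one logarithmic factor, for every statistical task, every $m$, and every privacy parameter $\xi\le1$. Up to that factor, $n$ users suffice exactly when $nm$ samples suffice for an algorithm that protects *single samples* at level $\xi$ and whose log-likelihoods have range $\xi n$ and concentrate at scale $\xi\sqrt n$.

For hypothesis testing, the additional requirement is a form of high confidence, with error probability $\exp(-\Theta(1/(\xi^2n)))$. In particular, once there are $1/\xi^2$ users, protecting all of a user's samples costs essentially no more than protecting one. As applications, we determine the number of users needed to test independence, up to logarithmic factors, and prove a similar equivalence for estimation from untrusted batches.

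## 1 Introduction

A hypothesis test decides from samples whether an unknown distribution has a given property. When the samples describe people, the decision should also be differentially private. The basic question is how much additional data this requires.

For several problems, the answer is very little [CDK17, ADR18, ASZ18]. Aliakbarpour, Diakonikolas, Kane, and Rubinfeld [ADKR19] showed this for independence testing and for closeness testing with unequal sample sizes. They averaged a sensitive statistic over all permutations of the samples, and then extended the resulting tester from typical datasets to all datasets.

These results protect one sample, but a patient or customer usually contributes many. Suppose that each of $n$ users holds $m$ independent samples, and that the output must hide the entire contribution of any user. Group privacy achieves this by dividing the privacy parameter by $m$. A generic reduction for approximate privacy improves the factor to about $\sqrt m$, with a further loss in the privacy parameter [GKK+23]. Neither bound identifies the true cost for a given task.

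**Our Contributions.** We show that user-level privacy is equivalent to a condition that makes no reference to who owns which sample. For an algorithm $\mathcal A$, write $\ell_o(x)=\ln\Pr[\mathcal A(x)=o]$. If $\mathcal A$ is $\xi$-private for $n$ users, three facts follow at once:

- changing one sample changes $\ell_o$ by at most $\xi$;
- the range of $\ell_o$ is at most $\xi n$;
- on random data, $\ell_o$ concentrates at scale $\xi\sqrt n$.

Our main result, Theorem 3.6, is the converse. Any algorithm on $nm$ samples with these properties can be simulated with user-level privacy $\xi$ on $O(n\log n)$ users. The only loss is this logarithm, however large $m$ and $1/\xi$ are. We obtain the following results from the theorem and its proof.

*Every Testing Problem:* Let $t=\max\{1,1/(\xi^2n)\}$. Up to a logarithmic factor, $n\ge1/\xi$ users suffice if and only if $nm$ samples suffice for a tester with sample-level privacy $\xi t$ and error $e^{-\Theta(t)}$. With more than $1/\xi^2$ users, user-level privacy is therefore essentially free. With fewer, its price is governed by large deviations.

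*Independence Testing:* We determine the number of users in all parameters, up to logarithmic factors. Depending on the regime, it decreases as $m^{-1}$, $m^{-3/4}$, $m^{-2/3}$, or $m^{-1/2}$, until it reaches $1/\xi$.

*Untrusted Batches:* For estimation in any metric space, tolerating $K$ corrupted users out of $n$ is essentially equivalent to tolerating $K$ corrupted samples with failure probability $e^{-K^2/n}$.

The proof follows the two steps of [ADKR19], applied to the likelihoods of an arbitrary algorithm. Our main tool is a concentration inequality for averages over sample permutations. It shows that deleting a whole user typically affects such an average about as much as changing one sample can. We then extend the averaged likelihoods from typical datasets to all datasets.

Our results concern sample complexity, and the general algorithm is not computationally efficient. For testing they also cover approximate privacy. For general tasks we treat pure privacy only.

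**Related Work** User-level rates are known for particular problems, including mean estimation and learning discrete distributions [LSY+20, LSA+21, AKM+25, KMM+26]. User-level uniformity testing has been studied in the local model [CGS25]. The generic reductions of [GKM21, BGH+23] apply when each user has enough samples to solve the task alone.

The closest result is due to Ghazi, Kamath, Kumar, Manurangsi, Meka, and Zhang [GKK+23]. They convert sample-level approximate privacy with parameter about $\xi^2/\sqrt m$ into user-level approximate privacy with parameter $\xi$. For pure privacy, they adapt the exponential mechanism but give no generic transformation. Our condition requires sample-level privacy only $\xi$, and it is necessary for every task.

Several ingredients come from earlier work. Concentration of log-likelihoods underlies perfect generalization [CLN+16] and is used in [GKK+23]. Extending a private algorithm one output at a time is due to [BCSZ18]. Related extensions that inspect only subsets of the input appear in [LRSS25]. One step of our inequality adapts the entropy proof of the level-one inequality [IMR14]. Our independence tester combines flattening [DK16], the statistic of [DGK+21], and averaging over internal randomness [ADKR19, DGK+25]. The untrusted-batch model is due to [QV18]; see also [JO20].

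## 2 Preliminaries

### 2.1 Definitions

**Notation:** Sample spaces and output sets are countable. The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $\operatorname{clip}(z,u,v)$ for the point of $[u,v]$ nearest to $z$.

**Statistical tasks:** A task consists of a class $\mathcal D$ of distributions and a set of correct outputs for each $p\in\mathcal D$. An algorithm has error $\beta$ if, for every $p\in\mathcal D$, it is correct with probability at least $1-\beta$ on independent samples from $p$. In a *testing problem*, $\mathcal D$ is the disjoint union of two nonempty classes, one to be accepted and one to be rejected.

Theorem 3.5 and its lemmas also allow *two sources*, as in closeness testing. Then $p$ is a pair of distributions, and every input position is assigned to one of them.

**Privacy:** An algorithm is $\xi$-private if the probability of each output changes by a factor of at most $e^\xi$ between neighboring datasets. At the *sample level*, neighbors differ in one sample. At the *user level*, they differ arbitrarily on the samples of one user. The assignment of positions to users is public. Privacy must hold on all datasets.

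**Probabilistic tools:** We use three standard facts.

1. (McDiarmid) If changing any one of $n$ independent variables changes $f$ by at most $\lambda$, then $\Pr[f-\mathbf Ef\ge u]\le e^{-2u^2/(n\lambda^2)}$ for $u\ge0$.
2. (Entropy inequality) For distributions $\nu,\nu_0$ on a finite set, $\mathbf E_\nu H\le \mathrm{KL}(\nu\|\nu_0)+\ln\mathbf E_{\nu_0}e^H$.
3. (Negative association [JP83]) Let $\chi_j$ be the membership indicators of a uniform subset of fixed size. If the $w_j$ all have the same sign, then $\mathbf E e^{\sum_j w_j\chi_j}\le\prod_j\mathbf Ee^{w_j\chi_j}$.

## 3 General approach for making algorithms private for users

We first isolate what user-level privacy implies about an algorithm. We then state our inequality for sample permutations and use it to recover user-level privacy. The longer proofs are in the appendices.

### 3.1 Necessary conditions at the sample level

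A private algorithm has the same set of possible outputs on every input. We discard all other outputs, so that $\ell_o$ is finite.

**Definition 3.1** (Regular algorithm). *Let $\sigma=\xi\sqrt n$. An algorithm is $(\xi,n)$-regular for $\mathcal D$ if every output $o$ satisfies the following.*

- *(R1) $|\ell_o(x)-\ell_o(x')|\le\xi$ whenever $x,x'$ differ in one sample.*
- *(R2) $|\ell_o(x)-\ell_o(x')|\le\xi n$ for all $x,x'$.*
- *(R3) For each $p\in\mathcal D$ there is a number $\mu$ such that an input $X$ drawn from $p$ satisfies*
$$\Pr\big[|\ell_o(X)-\mu|>\sigma^2+\sigma\sqrt u\,\big]\le2e^{-u}\qquad\text{for all }u\ge0 .$$

**Lemma 3.2.** *A user-level $\xi$-private algorithm on $n$ users with $m$ samples each is $(\xi,n)$-regular.*

**Proof:** Changing one sample changes one user, which gives (R1). Changing the users one at a time gives (R2). McDiarmid's inequality over the $n$ users gives (R3) with $\mu=\mathbf E\ell_o(X)$. $\square$

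### 3.2 Averaging over sample permutations

We will run an algorithm that takes $s$ samples on part of a larger dataset. Let $V$ be the set of positions in this dataset. There are $N$ users, and user $u$ owns $V_u\subseteq V$. These sets may overlap and have different sizes. For $n,\rho\ge1$, the layout is *$(n,\rho)$-spread* if
$$|V|\ge4\rho s\qquad\text{and}\qquad |V_u|\le\frac{|V|}{4\rho n}\quad\text{for every }u .$$
With two sources, we require both inequalities within each source. The main example has $4\rho n$ disjoint users with $m$ samples each, and $s\le nm$.

For $D\subseteq[N]$, let $\mathcal I_D$ be the set of ordered $s$-tuples of distinct positions that avoid every user in $D$. For a dataset $y$ and a tuple $I$, let $y_I$ be the corresponding input. With two sources, all tuples and permutations respect the sources. Both lemmas below assume an $(n,\rho)$-spread layout.

**Lemma 3.3.** *Let $g$ be a function of $s$ samples with values in an interval of length $r$. Suppose that changing one sample changes $g$ by at most $\lambda\in(0,1]$. Put*
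$$Z_D(y)=\mathbf E_{I\in\mathcal I_D}\,e^{g(y_I)} .$$
*Let $Y$ be a uniformly random permutation of any fixed dataset. For $|D|\le\rho n$ and either sign,*
$$\mathbf E\left[\left(\frac{Z_D(Y)}{Z_\emptyset(Y)}\right)^{\pm\rho/\lambda}\right]\le\exp\left(\frac{24\,|D|\min\{r,r^2\}}{n\lambda^2}\right).$$

The number of samples per user does not appear in this bound. The reason is that the squared effects of deleting individual samples have a sum controlled by entropy, however many samples there are.

It follows that rare events stay rare after an adversary deletes users.

**Lemma 3.4.** *Let $K>0$, $K^2/(4n)\le T\le K$, and $L\ge96+\ln(N+1)$. Let $\phi$ be a $[0,1]$-valued function of $s$ samples that changes by at most $1/K$ when one sample changes. Suppose $\Pr[\phi(X)>0]\le2e^{-T}$ for $X$ drawn from $p$. Then a dataset $Y$ drawn from $p$ satisfies, with probability at least $1-4e^{-T/8}$,*
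$$\Pr_{I\in\mathcal I_D}[\phi(Y_I)=1]\le e^{-T/2}\qquad\text{for all }|D|\le\frac{\rho K}{8L}.$$

### 3.3 Designing a general private algorithm

For each output and each set of deleted users, Algorithm 1 averages the likelihood over the remaining tuples, after discarding its largest values. It combines these averages by a max–min formula that is stable on every dataset.

---

**Algorithm 1** User-level simulation of a $(\xi,n)$-regular algorithm $\mathcal A$

Input: a dataset $y$ and an accuracy parameter $\gamma$. Fix any input $x_0$ of $\mathcal A$, and let $C_0=24\cdot2080^2+2$.

1. Set $L=96+\ln\frac{N+1}{\gamma}$, $\ R_0=1024\sigma^2+16\sigma\sqrt L$, $\ \theta=e^{-2R_0-L}$, and $\zeta=C_0\xi L/\rho$.
2. For each output $o$ and each $D\subseteq[N]$:
   - If $|D|\le\rho n$, set $W_D(o)=\int_0^{1-\theta}Q(w)\,dw$. Here $Q$ is the increasing quantile function of $\Pr[\mathcal A(y_I)=o]$ for uniform $I\in\mathcal I_D$.
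   - Otherwise, set $W_D(o)=\Pr[\mathcal A(x_0)=o]$.
3. Set $\displaystyle h_y(o)=\max_{D}\ \min_{D'\supseteq D}\ e^{\zeta(|D'|-2|D|)}\,W_{D'}(o)$.
4. Output $o$ with probability proportional to $h_y(o)$.

---

Let $\overline{\mathcal A}(y)$ denote $\mathcal A$ run on $y_I$ for a uniform $I\in\mathcal I_\emptyset$. On random data it has the same error as $\mathcal A$.

**Theorem 3.5.** *Let $0<\xi\le1$ and $0<\gamma<1$. Suppose that $\mathcal A$ is $(\xi,n)$-regular and the layout is $(n,\rho)$-spread. Then Algorithm 1, denoted $\mathcal B$, is user-level private with parameter $4\zeta=O(\xi\ln(2N/\gamma)/\rho)$. For every $p\in\mathcal D$ and $Y$ drawn from $p$,*
$$\mathbf E_Y\,d_{\rm TV}\big(\mathcal B(Y),\overline{\mathcal A}(Y)\big)\le\gamma .$$

Fix a task and $m$. Let $n_{\rm user}(\xi,\beta)$ be the least number of users, with $m$ samples each, needed for user-level privacy $\xi$ and error $\beta$. Let $n_{\rm reg}(\xi,\beta)$ be the least positive integer $n$ for which a $(\xi,n)$-regular algorithm on $nm$ samples has error $\beta$.

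**Theorem 3.6.** *For every task, every $m$, every $0<\xi\le1$, and every $0<\gamma<1$, the number $n=n_{\rm reg}(\xi,\beta)$ satisfies*
$$n\le n_{\rm user}(\xi,\beta)\qquad\text{and}\qquad n_{\rm user}(\xi,\beta+\gamma)\le Cn\ln(2n/\gamma).$$

**Proof:** The first inequality is Lemma 3.2. For the second, apply Theorem 3.5 to $N=4\rho n$ users. An integer $\rho=O(\ln(2n/\gamma))$ can be chosen with $\rho\ge4C_0L$, and then $4\zeta\le\xi$. $\square$

**Remark 3.7** (Shared samples). Theorem 3.5 allows overlapping ownership. With Lemma 3.2, it converts an algorithm for disjoint users into one protecting any $N$ prescribed groups of at most $m$ samples, using $O(\ln(2N/\gamma))$ times as many samples. For example, the samples may sit on the edges of a public graph whose vertices are the users.

### 3.4 Applications of the Framework

For a testing problem, let $s^*(\xi,\beta)$ be the sample complexity with sample-level privacy $\xi$ and error $\beta$. Write $n^*=n_{\rm user}(\xi,1/3)$, and define
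$$t_n=\max\Big\{1,\frac1{\xi^2n}\Big\},\qquad n^\circ=\min\big\{n\in\mathbb N:\ n\ge1/\xi,\ \ nm\ge s^*(\xi t_n,\,e^{-6t_n})\big\}.$$

**Theorem 3.8.** *For every testing problem, every $m$, and every $0<\xi\le1$,*
$$n^\circ/504\ \le\ n^*\ \le\ Cn^\circ\ln(2n^\circ).$$

When there are many users, sample-level privacy alone suffices.

**Corollary 3.9.** *Suppose that a sample-level $\xi$-private algorithm, $\xi\le1$, uses $s$ samples and has error $\beta$ and a finite output set $\mathcal O$. Then*
$$n_{\rm user}(\xi,\beta+2\gamma)\le Cn\ln(2n/\gamma),\qquad n=\left\lceil\frac sm+\frac{\ln(|\mathcal O|/\gamma)}{\xi^2}\right\rceil .$$

**Proof:** With probability $\gamma$, replace the output by a uniform element of $\mathcal O$. This preserves (R1). Each $\ell_o$ now has range at most $\ln(|\mathcal O|/\gamma)\le\xi^2n$, which gives (R2) and (R3). Apply Theorem 3.6. $\square$

For optimal $s$, the term $s/m$ is necessary, because user-level privacy implies sample-level privacy. The same argument works for two sources through Theorem 3.5. Thus the closeness tester of [ADKR19] for unequal sample sizes becomes user-level private with logarithmically more samples, provided each source has $\widetilde\Omega(1/\xi^2)$ users of equal size.

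For independence testing, we cover every number of users.

**Theorem 3.10.** *Let $a\ge b\ge2$ and $0<\xi\le1$, and let $\epsilon$ be at most a small absolute constant. Consider testing whether a distribution on $[a]\times[b]$ is a product or is $\epsilon$-far in $\ell_1$ from every product. Then $cH\le n^*\le CH\ln(ab)\ln(abH)$, where*
$$H=\frac1m\left(\frac{a^{2/3}b^{1/3}}{\epsilon^{4/3}}+\frac{\sqrt{ab}}{\epsilon^2}+\frac{\sqrt{ab}}{\epsilon\sqrt\xi}\right)+\frac{a^{1/2}b^{1/4}}{m^{3/4}\epsilon\sqrt\xi}+\frac{(ab)^{1/3}}{m^{2/3}\epsilon^{4/3}\xi^{2/3}}+\frac1{\sqrt m\,\epsilon\xi}+\frac1\xi .$$

Finally, consider estimating a parameter $\vartheta(p)$ in a metric space. An estimator is *user-level $(K,\alpha,\beta)$-robust* if, for every $p\in\mathcal D$, the following holds with probability at least $1-\beta$: however $K$ users are rewritten, the estimate is within $\alpha$ of $\vartheta(p)$. Sample-level robustness is defined by rewriting $K$ samples.

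**Theorem 3.11.** *Let $20\le K\le n$ and $\beta=\min\{e^{-20},2e^{-K^2/n}\}$. Each user holds $m$ samples.*

1. *A user-level $(2K,\alpha,e^{-20})$-robust estimator on $n$ users is sample-level $(K,\alpha,\beta)$-robust.*
2. *A sample-level $(K,\alpha,\beta)$-robust estimator on $nm$ samples yields a user-level $(2K,2\alpha,1/3)$-robust estimator on $O(n\ln n)$ users.*

## A Proof of Theorem 3.5

**Privacy.** By (R2), each $W_D(o)$ is within fixed positive factors of $\Pr[\mathcal A(x_0)=o]$. Hence $\sum_oh_y(o)$ is positive and finite.

Suppose that $y,y'$ differ only on $V_u$, and let $D$ attain the maximum in $h_y(o)$. Every $D'\supseteq D\cup\{u\}$ has the same value of $W_{D'}(o)$ on both datasets. Using $D\cup\{u\}$ in the maximum for $y'$ therefore gives $h_{y'}(o)\ge e^{-2\zeta}h_y(o)$. By symmetry and normalization, $\mathcal B$ is $4\zeta$-private.

**Accuracy.** Put $\omega=e^{-L}$ and $\bar f_Y(o)=\Pr[\overline{\mathcal A}(Y)=o\mid Y]$. We will prove, for every $o$, that
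$$\mathbf E\,|h_Y(o)-\bar f_Y(o)|\le22\,\omega\,\mathbf E\bar f_Y(o). \tag{1}$$
Summing gives $\mathbf E\|h_Y-\bar f_Y\|_1\le22\omega\le\gamma$. Normalizing $h_Y$ moves it by at most $\|h_Y-\bar f_Y\|_1$ in $\ell_1$, so the theorem follows.

Fix $p$ and $o$, and drop them from the notation. We may take $\mu$ in (R3) to lie in $[\inf\ell,\sup\ell]$. Define
$$g=\operatorname{clip}(\ell-\mu,-R_0,R_0),\qquad F_D=\mathbf E_{I\in\mathcal I_D}e^{\mu+g(Y_I)},\qquad F=F_\emptyset .$$
Choosing $D=\emptyset$ or $D'=D$ in the definition of $h$ shows that
$$\min_De^{\zeta|D|}W_D\ \le\ h\ \le\ \max_De^{-\zeta|D|}W_D. \tag{2}$$

**Step 1: Tails after deletions.** Let $R_i=2^iR_0$ and $T_i=R_i^2/(16\sigma^2)$ for $i\ge0$. The choice of $R_0$ gives $T_i/8\ge8R_i$ and $T_i/8\ge2\cdot4^iL$. It also gives $\sigma^2+\sigma\sqrt{T_i}\le R_i/2$. Hence
$$T_i/8\ge4R_i+4^iL,\qquad \Pr[|\ell(X)-\mu|>R_i/2]\le2e^{-T_i}. \tag{3}$$

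Put $d_i=\rho R_i/(16\xi L)$. Let $\mathcal E_i$ be the event that
$$\Pr_{I\in\mathcal I_D}[|\ell(Y_I)-\mu|>R_i]\le\theta\qquad\text{for all }|D|\le\min\{d_i,\rho n\}.$$
If $R_i>\xi n$, this holds surely by (R2). Otherwise, apply Lemma 3.4 with
$$\phi=\operatorname{clip}\big(2|\ell-\mu|/R_i-1,\,0,\,1\big),\qquad K=\frac{R_i}{2\xi},\qquad T=T_i=\frac{K^2}{4n}\le K.$$
Since $e^{-T_i/2}\le\theta$, in both cases
$$\Pr[\mathcal E_i\text{ fails}]\le4e^{-4R_i-4^iL}. \tag{4}$$

Suppose that $\mathcal E_i$ holds and $|D|\le\min\{d_i,\rho n\}$. The quantile function defining $W_D$ is at most $e^{\mu+R_i}$ on $(0,1-\theta)$ and at least $e^{\mu-R_i}$ on $(\theta,1)$. Since $\theta\le\omega$,
$$(1-2\omega)e^{\mu-R_i}\le W_D\le e^{\mu+R_i}. \tag{5}$$
For $i=0$, clipping leaves this function unchanged on $(\theta,1-\theta)$ and can only increase it on $(0,\theta)$. Also $2\theta e^{\mu+R_0}=2\omega e^{\mu-R_0}\le2\omega F_D$. In this case, therefore,
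$$(1-2\omega)F_D\le W_D\le F_D. \tag{6}$$

We record two observations about large sets. If $|D|>d_0$ and $i$ is the least index with $|D|\le d_i$, then
$$R_i\le32\xi L|D|/\rho\le\zeta|D|/2. \tag{7}$$
If $|D|>\rho n$, then (R2) puts $W_D$ within a factor $e^{\xi n}\le e^{\zeta|D|}$ of both $e^\mu$ and $F$.

**Step 2: Exceptional datasets.** Let $J\ge0$ be the least index such that $\mathcal E_i$ holds for all $i\ge J$. By (5) and the two observations, $W_D\le e^{\mu+R_J+\zeta|D|}$ for every $D$. By (2), both $h$ and $F$ lie in $[0,e^{\mu+R_J}]$. If $J=i+1$, then $\mathcal E_i$ fails. Thus (4) gives
$$\mathbf E\big[|h-F|\,\mathbf 1_{J\ge1}\big]\le\sum_{i\ge0}4e^{\mu+2R_i}e^{-4R_i-4^iL}\le5\omega e^{\mu-R_0}. \tag{8}$$

**Step 3: Typical datasets.** Define
$$\Lambda=\max_{|D|\le\rho n}\big(|\ln(F_D/F)|-\zeta|D|\big)\ \ge0 .$$
If $J=0$, then every $D$ satisfies
$$(1-2\omega)e^{-\Lambda-\zeta|D|}F\le W_D\le e^{\Lambda+\zeta|D|}F .$$
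For $|D|\le\min\{d_0,\rho n\}$ this follows from (6). For $d_0<|D|\le\rho n$ it follows from (5), (7), and $|\ln F-\mu|\le R_0$. The remaining sets were handled at the end of Step 1. By (2), $J=0$ implies
$$|h-F|\le(e^\Lambda-1+2\omega)F .$$

Apply Lemma 3.3 to $g$ with $\lambda=\xi$ and $r=2R_0$. If $\sigma\le\sqrt L$, then $r\le2080\sigma\sqrt L$, and otherwise $r\le2080\sigma^2$. In either case $\min\{r,r^2\}\le2080^2\sigma^2L$. The lemma's bound is therefore at most $e^{(C_0-2)L|D|}$.

Condition on the multiset of samples from each source. This fixes $F$ and makes $Y$ a random permutation of a fixed dataset. Since $\rho/\xi\ge1$, the conditional expectation satisfies
$$\mathbf E[e^\Lambda-1]\le\sum_{1\le|D|\le\rho n}\mathbf E\,e^{(\rho/\xi)(|\ln(F_D/F)|-\zeta|D|)}\le\sum_{d\ge1}2N^de^{-2Ld}\le3\omega .$$
It follows that
$$\mathbf E\big[|h-F|\,\mathbf 1_{J=0}\big]\le5\omega\,\mathbf EF. \tag{9}$$

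**Step 4: Removing the clipping.** Splitting according to the size of $|\ell-\mu|$ and using (3),
$$\mathbf E|F-\bar f|\le\sum_{i\ge0}e^{\mu+2R_i}\Pr[|\ell(X)-\mu|>R_i]\le3\omega e^{\mu-R_0}. \tag{10}$$
Also $\mathbf E\bar f=\mathbf Ee^{\ell(X)}\ge e^{\mu-R_0}/2$ by (3). Hence $\mathbf EF\le(1+6\omega)\mathbf E\bar f$. Adding (8), (9), and (10) proves (1). $\square$

## B Testing Arbitrary Properties

We will twice use the following conversion of a statistic into a tester.

**Lemma B.1.** *Let $t\ge1$, and let $\phi$ be a function of $s$ samples that changes by at most $\xi/84$ when one sample changes. Suppose that, with probability at least $1-e^{-7t}$, it is at least $7/12$ in the accepting case and at most $5/12$ in the rejecting case. Then $s^*(\xi t,e^{-6t})\le s$.*

**Proof:** Accept with log-odds $84t(\phi-1/2)$. The log-probability of either answer is $1$-Lipschitz in the log-odds, so the tester is $\xi t$-private. Its error is at most $2e^{-7t}\le e^{-6t}$. $\square$

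### B.1 Proof of Theorem 3.8

**Lower bound.** Take a user-level $\xi$-private tester on $n$ users. Changing one user changes its acceptance probability by at most $(e^\xi-1)/(e^\xi+1)\le\xi/2$. The expected acceptance probabilities in the two cases differ by at least $1/3$, so $n\ge2/(3\xi)$.

Let $\phi$ be the average of this acceptance probability over $504$ disjoint groups of $n$ users, and put $n'=504n\ge1/\xi$. Changing one user, or one sample, changes $\phi$ by at most $\xi/1008$. Consider a deviation of $1/12$ from its mean in a given direction. McDiarmid's inequality over the groups bounds its probability by $e^{-7}$. Applied over the users, it gives a bound of $e^{-7/(\xi^2n')}$. Lemma B.1 with $t=t_{n'}$ now shows that $n^\circ\le n'$.

**Upper bound.** Let $n=n^\circ$ and $t=t_n$. Take a $\xi t$-private tester on $nm$ samples with error $e^{-6t}$. Let $\psi(x)$ be its log-odds of acceptance. Changing one sample changes $\psi$ by at most $2\xi t$. Let $\mathcal A$ accept with log-odds $\operatorname{clip}(\psi/(2t),-1,1)$.

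This algorithm satisfies (R1). Its log-likelihoods have range at most $1\le\xi n$, so it satisfies (R2).

By Markov's inequality, except with probability $e^{-3t}$ over the input, the original tester has conditional error at most $e^{-3t}$. On these inputs $\psi$ has the correct sign, and $|\psi|\ge\ln(e^{3t}-1)\ge2t$. Thus each log-likelihood of $\mathcal A$ equals a fixed value except with probability $e^{-3t}$. This proves (R3) for $u\le3t$. For $u>3t$ we have $\sigma\sqrt u\ge1$, so the event in (R3) is empty.

The error of $\mathcal A$ is at most $e^{-3}+1/(1+e)<0.32$. Apply Theorem 3.6 with $\gamma=0.01$. $\square$

**Remark B.2** (Approximate privacy). As in [ASZ18], $(\xi,\delta)$-privacy for testers behaves like pure privacy with parameter $\Theta(\xi+\delta)$. The acceptance probability changes by at most $\xi/2+\delta$ between neighbors, which is all the lower bound uses. Conversely, pure privacy with parameter $(\xi+\delta)/2$ implies $(\xi,\delta)$-privacy.

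### B.2 Privacy and Confidence Must Hold Together

Put $k=1/\xi$. Let $p,q$ be coins with biases $1/2\pm1/k$, except that with probability $\tau$ a sample is a special symbol naming its distribution. Coupling the users independently shows that
$$n^*\ge\frac{2k}{3\,d_{\rm TV}(p^m,q^m)}\ge\frac{ck}{m\tau+\sqrt m/k}.$$
For $\tau\le1/2$, a noisy count gives a sample-level $\xi$-private tester with $s=Ck^2$ samples.

Taking $\tau=0$ gives $n^*\ge ck^2/\sqrt m$, whereas $s/m=O(k^2/m)$. Letting $m$ be a small power of $k$ shows that the exponent $2$ in Corollary 3.9 cannot be lowered.

Now take $m=k^{2/3}$, $\tau=k^{-4/3}$, and $n=s/m=Ck^{4/3}$. Looking for the special symbol gives a second, non-private tester on $s$ samples with error at most $e^{-6t_n}$. Nevertheless $n^*=\Omega(k^{5/3})$. Separate private and high-confidence testers therefore do not suffice.

## C Testing independence with user-level privacy

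We prove Theorem 3.10. Define
$$S(t)=\frac{(a^2bt)^{1/3}}{\epsilon^{4/3}}+\frac{\sqrt{abt}}{\epsilon^2}+\frac t{\epsilon^2}+\frac{\sqrt{ab}}{\epsilon\sqrt\xi}.$$
Substituting $t=1$ and $t=1/(\xi^2n)$ in each term shows that the least $n\ge1/\xi$ with $nm\ge S(t_n)$ is $\Theta(H)$.

### C.1 The Lower Bound

Even without privacy, testing independence with error $e^{-6t}$ requires a constant times the first three terms of $S(t)$ [DGK+21]. By Theorem 3.8, it remains to prove $n^*m\ge c\sqrt{ab}/(\epsilon\sqrt\xi)$. We use the coupling method of [ASZ18].

Discard a row and a column if necessary, so that $a,b$ are even. Divide the table into $2\times2$ blocks, each with an independent random sign $z$. Give its diagonal cells mass $(1+3\epsilon z)/(ab)$ and its other cells mass $(1-3\epsilon z)/(ab)$. The marginals are uniform, and the distance to their product is $3\epsilon$. By the triangle inequality, the distance to every product is at least $\epsilon$.

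Couple $s$ samples from this mixture sequentially with uniform samples, using the same blocks. If a sample has $j$ predecessors in its block, the posterior mean of that block's sign has expected absolute value at most $3\epsilon j$. The coupled samples then differ with probability at most $9\epsilon^2j/2$. The expected Hamming distance is therefore $O(\epsilon^2s^2/(ab))$. A $\xi$-private tester needs it to be at least $2/(3\xi)$, which gives the bound.

### C.2 The Statistic and Its Sensitivity

Take $n=\lceil CH\ln(ab)\rceil$, $t=t_n$, and $s=\lfloor nm/12\rfloor$. Then
$$s\ge C'\ln(ab)\,S(t),\qquad t\le1/\xi,\qquad st\ge1/(24\xi^2), \tag{11}$$
where $C'$ can be made arbitrarily large. We construct a statistic for Lemma B.1. Theorem 3.8 then gives the upper bound.

Let $q$ be the product of the marginals of $p$. Two samples from $p$ produce one from $q$. From $12s$ samples, form independent lists $P,P'$ from $p$ and $Q,Q'$ from $q$, each of length $2s$.

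Give every entry independent uniform row and column tags in $[0,1]$. Independently, make it a *row cutter* with probability $\pi_1=\min\{1,a/s\}/8$ and a *column cutter* with probability $\pi_2=b/(8s)$. A row cutter splits its row at its row tag, and a column cutter splits its column at its column tag. Also split each row at $1/4$, $1/2$, and $3/4$. An entry's *cell* consists of its value and the two intervals containing its tags.

Let $\mathcal G$ be the event that each list has at least $s$ non-cutters, and that there are at most $400a$ row cutters and $400b$ column cutters. It depends only on the roles, and has probability at least $0.99$. On $\mathcal G$, the first $s$ non-cutters of each list are its *test entries*.

For two lists, let $\Gamma$ be the sum over cells of the smaller of their two counts of test entries. Define
$$Z=\Gamma(P,P')+\Gamma(Q,Q')-\Gamma(P,Q)-\Gamma(P',Q').$$
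Outside $\mathcal G$, set these quantities to zero. For a sufficiently small $c$, put
$$\Delta=c\min\left\{\epsilon s,\ \frac{\epsilon^2s^2}{ab},\ \frac{\epsilon^2s^{3/2}}{\sqrt{ab}}\right\},\qquad \phi=1-\mathbf E_{\rm tags,\,roles}\operatorname{clip}(Z/\Delta,0,1).$$

Changing one sample changes one entry, and moving one test entry to another cell changes $Z$ by at most $2$. If the changed entry is a row cutter, one cut is removed and another inserted. Each operation relabels only entries between that cut and the next row cutter. Their expected number is at most $1/\pi_1$, and this case has probability $\pi_1$. Columns behave in the same way. Hence $\phi$ changes by at most $2(1+2+2)/\Delta=10/\Delta$.

### C.3 Concentration of the Statistic

Condition on roles satisfying $\mathcal G$ and on the cutters' values and tags. The test entries are independent samples from two distributions on $O(ab)$ cells. These distributions are at distance $\|p-q\|_1$, and every cell has mass at most $1/4$.

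The quantity $2Z$ is the closeness statistic of [DGK+21]. Let $z$ be the conditional mean of $Z$. Their expectation bound, in the form of [CS22, Eq. (16)], gives $z=0$ if $p=q$ and $z\ge2\Delta$ if $\|p-q\|_1\ge\epsilon$.

For independent counts, $\mathbf E\min\{X,Y\}=\sum_{j\ge1}\Pr[X\ge j]\Pr[Y\ge j]$. The conditional means of the four terms of $Z$ thus have the form $\|u\|^2,\|w\|^2,\langle u,w\rangle,\langle u,w\rangle$. In particular, $z=\|u-w\|^2$, and each mean is at most $2(\|w\|^2+z)$.

Each $\Gamma$ changes by at most one when a test entry changes, and $\Gamma\ge j$ is certified by $2j$ entries. Talagrand's inequality for certifiable functions [Tal95] gives
$$|\Gamma-\mathbf E\Gamma|\le C\big(\sqrt{t\,\mathbf E\Gamma}+t\big)$$
for all four terms, except with conditional probability $e^{-13t}$. These inequalities imply $\|w\|^2\le2\Gamma(Q,Q')+Ct$, and then
$$|Z-z|\le z/4+C\big(\sqrt{t\,\Gamma(Q,Q')}+t\big). \tag{12}$$
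By Markov's inequality, except with probability $e^{-8t}$ over the data, the event that $\mathcal G$ holds and (12) fails has probability at most $0.01$ over tags and roles.

It remains to bound $\Gamma(Q,Q')$. Write the entries of $Q,Q'$ as $(x_i,y_i)$ for $i\le4s$, with row counts $n_x$ and column counts $n'_y$. Two entries in row $x$ are unseparated by $j$ other cutters with probability $2/(j+2)$. Averaging over $j\sim\mathrm{Bin}(n_x-2,\pi_1)$ gives at most $4/(\pi_1n_x)$. Column cuts are independent of row cuts.

The quantity $\Gamma(Q,Q')$ is at most the number of test entries of these two lists that share a cell with an earlier one. Its mean over tags and roles is therefore at most $\sum_iB_i$, where
$$B_i=\min\Big\{1,\ \sum_{j<i}\frac{16\cdot\mathbf 1[(x_j,y_j)=(x_i,y_i)]}{\pi_1\pi_2\,n_{x_i}n'_{y_j}}\Big\}.$$
Condition on all the $x_i$ and on the column counts. Since $q$ is a product, the $y_i$ are in uniformly random order. Given the earlier values, $y_i=y_j$ has probability at most $n'_{y_j}/(4s-i+1)$. So the conditional means of the $B_i$ sum to at most
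$$v=\frac{16(1+\ln4s)}{\pi_1\pi_2}=O\left(\frac{s^2\ln s}{b\min\{a,s\}}\right).$$
As $0\le B_i\le1$, we have $\mathbf Ee^{\sum B_i}\le e^{2v}$. Thus $\sum B_i\le2v+8t$ except with probability $e^{-8t}$. Also $\Gamma(Q,Q')\le s$ always.

Apply Markov's inequality once more. Except with probability $e^{-7t}$ over the data, the event $\mathcal G$ and the bound
$$|Z-z|\le z/4+C\big(\sqrt{t\min\{s,v\}}+t\big) \tag{13}$$
hold together with probability at least $0.97$ over tags and roles.

Finally, (11) gives $\Delta\ge C/\xi\ge Ct$ and $\Delta^2\ge Ct\min\{s,v\}$, with $C$ as large as needed. To see this, consider which term attains the minimum defining $\Delta$.

- For the first or third term, the second and third terms of $S(t)$ give $\Delta^2\ge Cst$. This implies both inequalities.
- For the second term, $s\le ab$. The last term of $S(t)$ gives $\Delta\ge C/\xi$, and its first two terms give $\Delta^2\ge Ctv$.

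The right side of (13) is consequently at most $z/4+\Delta/4$. Except with probability $e^{-7t}$, we get $\phi\ge0.72$ for a product distribution and $\phi\le0.03$ for a far one. Since $10/\Delta\le\xi/84$, Lemma B.1 applies. $\square$

## D Estimation from Untrusted Batches

We prove Theorem 3.11.

**Part 1.** Let $G$ be the set of datasets on which the guarantee for $2K$ users holds. Let $d(Y)$ be the least number of users that must be changed to reach $G$. If $d(Y)\le K$, the estimator tolerates $K$ rewritten samples on $Y$. McDiarmid's inequality, applied to both tails of $d$, gives
$$\Pr[d=0]\,\Pr[d>K]\le e^{-K^2/n}.$$
Since $\Pr[d=0]\ge1-e^{-20}$, it follows that $\Pr[d>K]\le\beta$.

**Part 2.** Let $B$ be the set of inputs on which the given estimator errs by more than $\alpha$. Put $\phi(x)=\max\{0,1-\operatorname{dist}(x,B)/K\}$, using Hamming distance on samples. Let $T=\max\{20,K^2/(4n)\}$. Then $T\le K$ and $\Pr[\phi>0]\le\beta\le2e^{-T}$.

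Take $N=4\rho n$ users and $L=96+\ln(N+1)$, with $\rho=O(\ln n)$ and $\rho\ge32L$. By Lemma 3.4, the following holds with probability at least $1-4e^{-2.5}>2/3$. For every $|D|\le4K$, a strict majority of the tuples in $\mathcal I_D$ give an estimate within $\alpha$ of $\vartheta(p)$.

On the corrupted dataset, search for a set $D$ of at most $2K$ users and a point $v$ with this property: for every $D'\supseteq D$ of size at most $4K$, a strict majority of the tuples in $\mathcal I_{D'}$ give an estimate within $\alpha$ of $v$. Output $v$.

The corrupted set $D^*$ and the point $\vartheta(p)$ satisfy the requirement. For any solution $(D,v)$, the two majorities in $\mathcal I_{D\cup D^*}$ intersect. Hence $v$ is within $2\alpha$ of $\vartheta(p)$. $\square$

## E Proof of the Lemmas

### E.1 Proof of Lemma 3.3

Put $\kappa=\min\{r,r^2\}$. Permuting the data and deleting fixed positions is equivalent to fixing the data and deleting random positions. Reveal the deleted positions one at a time. For a set $U$ of remaining positions, let $Z(U)$ be the average of $e^g$ over tuples in $U$.

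Consider one deletion. Suppose that its source originally had $M$ positions, now has $M'$, and supplies $s'$ entries of each tuple. Since $|D|\le\rho n$,
$$M'\ge3M/4,\qquad q:=s'/M'\le1/(3\rho).$$
The deleted position $j$ is uniform among these $M'$ positions. Let $\nu$ be the distribution on tuples in $U$ proportional to $e^g$, and let $\nu_j$ be its probability of using $j$. Put $x_j=\ln(Z(U\setminus\{j\})/Z(U))$. Then
$$\delta_j:=e^{x_j}-1=\frac{q-\nu_j}{1-q},\qquad \mathbf E_j\delta_j=0 ,$$
because $\sum_j\nu_j=s'$.

**Size of an increment.** In a uniform tuple that uses $j$, replace $j$ by a uniform unused position of the same source. The result is a uniform tuple avoiding $j$, and $g$ changes by at most $\lambda$. Hence $e^{-x_j}=1-q+qe^\tau$ for some $|\tau|\le\lambda$. It follows that
$$|x_j|\le2q\lambda\le\lambda/\rho,\qquad|\nu_j-q|\le q|e^\tau-1|\le2q. \tag{14}$$

**Variance of an increment.** Let $\nu_0$ be the uniform distribution on tuples in $U$, and let $E=\mathrm{KL}(\nu\|\nu_0)$. The density of $\nu$ is at most $e^r$, so $E\le r$. Jensen's and Pinsker's inequalities give
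$$E\le\mathbf E_\nu g-\mathbf E_{\nu_0}g\le r\sqrt{E/2}.$$
Thus $E\le\kappa$.

Let $\chi_j$ indicate that the tuple uses $j$. Put $w_j=(\nu_j-q)/(2q)$, which lies in $[-1,1]$ by (14). Apply the entropy inequality to $\sum w_j(\chi_j-q)$, with the sum restricted to $w_j>0$. By negative association and $e^w-1-w\le w^2$,
$$\sum_{w_j>0}\frac{(\nu_j-q)^2}{2q}\le\kappa+q\sum_{w_j>0}w_j^2=\kappa+\sum_{w_j>0}\frac{(\nu_j-q)^2}{4q}.$$
The same argument applies to $w_j<0$. Together they give $\sum_j(\nu_j-q)^2\le8q\kappa$. Since $x_j^2\le3\delta_j^2$ for $|x_j|\le1$,
$$\mathbf E_jx_j^2\le\frac{24q\kappa}{M'(1-q)^2}\le\frac{24\kappa}{\rho M}. \tag{15}$$

**Combining the increments.** We have $0\le\delta_j-x_j\le x_j^2$, so $|\mathbf E_jx_j|\le\mathbf E_jx_j^2$. Let $z=\pm\rho/\lambda$. Then $|z|\ge1$ and $|zx_j|\le1$. By (15),
$$\mathbf E_je^{zx_j}\le1+z\,\mathbf E_jx_j+z^2\,\mathbf E_jx_j^2\le\exp\left(\frac{48\rho\kappa}{\lambda^2M}\right).$$
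This bound holds conditionally on all earlier deletions. There are at most $|D|M/(4\rho n)$ deletions from this source, and at most two sources. Multiplying the bounds proves the lemma. $\square$

### E.2 Proof of Lemma 3.4

Apply Lemma 3.3 with $g=T\phi$, $\lambda=T/K$, and $r=T$. The hypotheses give $K\le4n$, so $d=\lfloor\rho K/(8L)\rfloor\le\rho n$. The distribution of $Y$ is invariant under permutations. For each $|D|\le d$, Markov's inequality therefore gives
$$\Pr[Z_D>e^{T/4}Z_\emptyset]\le\exp\left(-\frac{\rho K}4+\frac{24dK^2}{nT}\right)\le e^{-\rho K/4+96d}.$$
There are at most $(N+1)^d$ such sets. The probability that any of these events occurs is at most $e^{-\rho K/8}\le e^{-T/8}$.

Also $\mathbf EZ_\emptyset\le1+e^T\Pr[\phi>0]\le3$, so $Z_\emptyset\le e^{T/4}$ except with probability $3e^{-T/4}$. Outside these events, every $|D|\le d$ satisfies
$$e^T\Pr_{I\in\mathcal I_D}[\phi(Y_I)=1]\le Z_D\le e^{T/2}.\qquad\square$$
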